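\documentclass{article}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Br}{\mathcal{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\bs}{\bar{s}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Exactly Optimal Anytime Regret for\\
Regularized Dual Averaging with Implicit Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study follow-the-regularized-leader (FTRL) with implicit updates and
composite objectives when the horizon is unknown. With gradients bounded by
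$G$ and comparators bounded by $R$, quadratic regularization gives regret
$\sqrt2\,RG\sqrt T$. We show that a regularizer solving $\rho\rho''=1$ gives
$\gamma RG\sqrt T$ for every $T$ and in every dimension, where
$\gamma=1.3069\ldots$. This is the minimax anytime constant on every compact
symmetric convex set of radius $R$; it was previously known for an interval.
The same regularizer gives a scale-free algorithm with regret
$\gamma R(\sum_t\norm{g_t}^2)^{1/2}+\gamma^2R\max_t\norm{g_t}$, which
determines the optimal leading constant for gradient-adaptive bounds.

Our second contribution is to determine the optimal dependence on the
comparator. Our general bound is $G\sqrt T\rho_\eps(\norm u)$, where
$\rho_\eps$ is the even solution with $\rho_\eps(0)=\eps$, and it has a
gradient-adaptive version on unbounded domains. We prove that every algorithm
is dominated by one of these bounds, to leading order and at all comparator
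norms simultaneously.
\end{abstract}

{\small\noindent\textbf{Keywords:} online convex optimization, anytime regret,
implicit updates, composite objectives, adaptive learning rates, minimax
optimality}

\section{Introduction}

In online convex optimization, an algorithm chooses $x_t\in\R^n$ on round $t$
and is then charged according to a convex function $f_t$. We allow an
additional composite term $\alpha_t\Psi$, which may encode a feasible set or an
$L_1$ penalty. The regret against a comparator $u$ is
\[
\Regret_T(u)\equiv\sum_{t=1}^T\big(f_t(x_t)+\alpha_t\Psi(x_t)\big)
 -\sum_{t=1}^T\big(f_t(u)+\alpha_t\Psi(u)\big).
\]
We want \emph{anytime} bounds, which one algorithm satisfies for all $T$.
Throughout, $g_t\in\partial f_t(x_t)$, $V_T=\sum_{t\le T}\norm{g_t}^2$, and
$M_T=\max_{t\le T}\norm{g_t}$.

\citet{mcmahan10} analyzed regularized dual averaging (RDA) \citep{xiao10},
FTRL-Proximal \citep{ms10}, and composite mirror descent \citep{dsst10} as one
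implicit FTRL update with quadratic regularization. If $\norm{g_t}\le G$ and the
feasible set is symmetric with radius $R$, the best anytime bound he derives from
his main theorem is $\sqrt2RG\sqrt T+O(\log T)$. Three later lines of work are
relevant here.
\begin{itemize}
\item More general analyses of FTRL \citep{mcmahan17,jgs17} remove the logarithm
and keep the $\sqrt2$. For implicit updates, \citet{co20} and \citet{co23} add
bounds in terms of the temporal variability of the losses.
\item \citet{hlpr20} solved the anytime problem for two experts, or equivalently
for linear losses on an interval. The constant is the number
$\gamma\approx1.3069$ from a martingale inequality of \citet{davis76}.
\item \citet{zcp22} used the potential of Harvey et al.\ for unconstrained
learning, and proved that its leading constant is optimal in the limit
$\norm u\to\infty$. \citet{zycp24} made it gradient-adaptive, with a leading
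constant that must be strictly larger than the optimal one. Both reach higher
dimensions by learning magnitude and direction separately, which adds a term of
the same order in $T$ (in the second paper, $2\sqrt2\norm u\sqrt{V_T}$).
\end{itemize}

We keep McMahan's implicit composite update and change its regularizer. The
resulting bounds have the optimal leading constant in every dimension, with or
without gradient adaptivity; see Table~\ref{table}. The gradient-adaptive bounds
are, to our knowledge, new even for linear losses in one dimension. They rest on
a one-step inequality (Lemma~\ref{lem:adaptive}) that loses nothing in the
leading term.

We also prove a converse that holds at all comparator norms at once
(Theorem~\ref{thm:lower}). The closest result is that of \citet{ap13}, who
characterized the sufficiently regular payoff curves for \emph{discounted} bit
prediction, using the same differential equation. With a known horizon the
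picture is different: there is an infinite-dimensional family of optimal
trade-offs \citep{cover66,zr26}, and the minimax constant depends on the shape of
the feasible set. It is asymptotically $\sqrt{2/\pi}$ for an interval
\citep{cover66}, and it is $1$ for a ball in dimension at least three
\citep{abrt08}. In the anytime setting, all symmetric sets have the same
constant. An analogue in probability is that Davis's constant remains valid for
conditionally symmetric martingales in Hilbert space \citep{wang91}.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\hline
Source & Anytime regret & Remarks\\
\hline
\citet{mcmahan10} & $\sqrt2RG\sqrt T+O(\log T)$ & implicit, composite\\
\citet{mcmahan17} & $\sqrt2RG\sqrt T$ & \\
\citet{hlpr20} & $\gamma RG\sqrt T$ & $n=1$\\
This paper & $\gamma RG\sqrt T$ & implicit, composite\\
\hline
\citet{ms10,dhs11} & $2\sqrt2R\sqrt{V_T}$ & $G$ unknown\\
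\citet{co23} & $\sqrt{5/2}\,R\sqrt{V_T}+\sqrt2RG$ & implicit\\
Adaptive dual averaging & $\sqrt2R\sqrt{V_T+G^2}$ & \\
This paper & $\gamma R\sqrt{V_T}+\gamma^2RM_T$ & implicit, composite,\\
 & & $G$ unknown\\
\hline
\end{tabular}
\caption{Bounds on a Euclidean ball of radius $R$. In neither half of the table
can the leading constant $\gamma$ be decreased.}
\label{table}
\end{table}

\section{Algorithms and Regret Bounds}\label{sec:algs}

The losses $f_t:\R^n\to\R$ are convex. The function $\Psi:\R^n\to[0,\infty]$ is
closed and convex with $\Psi(0)=0$, and its domain $\Fs$ is the feasible set. The
weights satisfy $\alpha_1\ge\alpha_2\ge\dots\ge0$ and $\alpha_1>0$. Norms are
Euclidean, and a subscript $1{:}t$ denotes a sum over rounds $1,\dots,t$.

The potential of \citet{ap13} and \citet{hlpr20} is, in our normalization,
\[
H(z)=z\int_0^ze^{v^2/2}\,dv-e^{z^2/2}.
\]
The constant $\gamma$ is its unique positive root. For $\eps>0$, our regularizer
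is the conjugate
\[
\rho(r)=\rho_\eps(r)=\max_{z\in\R}\big(rz-\eps H(z)\big).
\]
For unbounded domains we also use the even function $\chi$ defined by
\[
\chi(0)=\chi'(0)=0,\qquad \chi''=\frac{1+\max\{1,|\rho'|\}}{\rho}.
\]
For $x\in\R^n$, we write $\rho(x)$ and $\chi(x)$ for $\rho(\norm x)$ and
$\chi(\norm x)$.

\subsection{The Implicit Composite Update}

Let $\Omega_t$ be the total regularization after round $t$. Set $w_1=0$ and
\begin{equation}\label{eq:update}
w_{t+1}\in\argmin_x\ g'_{1:t-1}\cdot x+f_t(x)+\alpha_{1:t}\Psi(x)+\Omega_t(x).
\end{equation}
We then store a subgradient $g'_t\in\partial f_t(w_{t+1})$ such that $w_{t+1}$
remains a minimizer when $f_t(x)$ is replaced by $g'_t\cdot x$. One exists by the
subdifferential sum rule, since $f_t$ is finite everywhere. Apart from the choice
of $\Omega_t$, this is the update of \citet{mcmahan10}. Running it on the
linearized losses $g_t\cdot x$ gives a first-order algorithm.

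We consider three tunings, with the conventions $s_0=V_0=M_0=0$.
\begin{enumerate}[(A)]
\item \emph{Known gradient bounds.} A positive number $G_t\ge\norm{g_t}$ is known
before round $t$. Let $s_t=(\sum_{i\le t}G_i^2)^{1/2}$ and $\Omega_t=s_t\rho$.
With $z_t=\rho'(\norm{w_t})$, play
\begin{equation}\label{eq:shrink}
x_t=\frac{\eps s_t}{2G_t}\left[H\Big(\frac{s_{t-1}z_t+G_t}{s_t}\Big)
 -H\Big(\frac{s_{t-1}z_t-G_t}{s_t}\Big)\right]\frac{w_t}{\norm{w_t}},
\end{equation}
or $x_t=0$ if $w_t=0$. We will see that $x_t$ lies on the segment from $0$ to
$w_t$, so it is feasible.

\item \emph{Adaptive, on any domain.} A number $G\ge\sup_t\norm{g_t}$ is known.
Let $\Omega_t=\sqrt{V_t}\,\rho+G\chi$, where $G>0$, and play $x_t=w_t$.

\item \emph{Scale-free, on a bounded domain.} The set $\Fs$ lies in the ball of
radius $R$ about the origin, and nothing is known about the gradients. Fix $c$
with
\begin{equation}\label{eq:c}
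c\ge\max\{1,\rho'(R)\}\qquad\text{and}\qquad(1+c)^2\ge1+R^2/\eps^2.
\end{equation}
Let $\Omega_t=(\sqrt{V_t}+cM_t)\rho$ and play $x_t=w_t$.
\end{enumerate}
The minimum in \eqref{eq:update} is attained, because the objective is closed and
either $\Omega_t$ grows superlinearly or $\Fs$ is bounded.

\paragraph{$L_1$ Regularization}
Suppose the losses are linearized, $\Omega_t=\sigma\rho$ with $\sigma>0$, and
$\Psi(x)=\norm x_1$ on the ball of radius $R\le\infty$. Let $\theta$ be
$-g_{1:t}$ soft-thresholded at level $\alpha_{1:t}$. Then
\[
w_{t+1}=\min\{R,\ \eps H'(\norm\theta/\sigma)\}\,\theta/\norm\theta,
\]
or $w_{t+1}=0$ if $\theta=0$. This is a rescaling of the point RDA computes from
the same gradients, so it has the same zero coordinates.

\subsection{Motivation for the Regularizer}

The following informal calculation is not used in the proofs. Take $n=1$ and
$\Omega_t=s_t\rho$. A small gradient $g$ costs about $g^2/(2s_t\rho''(x_t))$ in
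stability. The Strong FTRL Lemma of \citet{mcmahan10} also contains a negative
term $-(s_t-s_{t-1})\rho(x_t)$, which is usually dropped. If
$s_t^2=s_{t-1}^2+g^2$, this term is about $-g^2\rho(x_t)/(2s_t)$. The two cancel
at every point exactly when $\rho\rho''=1$. Thus we can hope for a bound with no
stability sum, in which the regret is at most the regularization at the
comparator.

\subsection{Summary of Regret Bounds}

We begin with bounded feasible sets, for comparison with Corollary~1 of
\citet{mcmahan10}.

\begin{corollary}\label{cor:main}
Suppose $\Fs$ lies in the ball of radius $R>0$ about the origin, and let
$\eps=R/H'(\gamma)$. For all $T$ and $u\in\Fs$, tuning (A) with $G_t=G$ has
\[
\Regret_T(u)\le\gamma RG\sqrt T,
\]
and tuning (C) with $c=\gamma$ has
\[
\Regret_T(u)\le\gamma R\sqrt{V_T}+\gamma^2RM_T.
\]
If $\Fs\subseteq\prod_i[-R_i,R_i]$, the per-coordinate version of tuning (C) has
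\[
\Regret_T(u)\le\sum_{i=1}^nR_i\Big(\gamma\sqrt{\textstyle\sum_{t\le T}g_{t,i}^2}
 +\gamma^2\max_{t\le T}|g_{t,i}|\Big).
\]
Conversely, let $\Psi$ be the indicator function of any compact convex set with
$\Fs=-\Fs$ and $\max_{x\in\Fs}\norm x=R$. Then no algorithm has anytime regret
$\gamma'RG\sqrt T+o(\sqrt T)$ with $\gamma'<\gamma$.
\end{corollary}

Some additive term is necessary in the second bound. A guarantee of
$CR\sqrt{V_T}$, applied to martingale differences, implies
$\E|\sum_tg_t|\le C\,\E\sqrt{V_T}$, and the best constant in that inequality is
$2$ \citep{osekowski05}. The upper bounds in the corollary come from our main
theorem.

\begin{theorem}\label{thm:main}
Let $\eps>0$, and let
$\delta_t=f_t(w_{t+1})-f_t(x_t)-g_t\cdot(w_{t+1}-x_t)\ge0$. In every dimension,
for all $T\ge1$ and $u\in\Fs$, the three tunings satisfy, respectively,
\begin{align}
\Regret_T(u)&\le\Big(\sum_{t=1}^TG_t^2\Big)^{1/2}\rho(u)-\delta_{1:T},\tag{A}\\
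\Regret_T(u)&\le\sqrt{V_T}\,\rho(u)
 +G\Big(2(\rho(u)-\eps)+\norm u\ln\frac{\rho(u)}\eps\Big)-\delta_{1:T},\tag{B}\\
\Regret_T(u)&\le\big(\sqrt{V_T}+cM_T\big)\rho(u)-\delta_{1:T}.\tag{C}
\end{align}
\end{theorem}

Since $\Psi\ge0$, adding $\alpha_{1:T}\Psi(u)$ to each right-hand side bounds the
regret on the $f_t$ alone, which is the form used in Theorem~2 of
\citet{mcmahan10}. That theorem also permits full-matrix learning rates, which we
do not treat. For $n=1$, $\Psi=0$, $G_t=1$, and linear losses, tuning (A) is the
algorithm of \citet{zcp22}, and bound (A) is the dual form of their wealth bound.

The improvement over quadratic regularization holds at every comparator. Dual
averaging tuned for radius $R$ has the bound
$\frac{\sqrt2}{2}(R+\norm u^2/R)G\sqrt T$ \citep[Section~3.2]{mcmahan17}. With
$\eps=R/H'(\gamma)$, Lemma~\ref{lem:basic} below gives
$\rho(u)\le\frac\gamma2(R+\norm u^2/R)$. For distant comparators the gap is much
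larger, since $\rho(r)\sim r\sqrt{2\ln(r/\eps)}$ as $r\to\infty$.

Implicit updates can also be used to slow the growth of the regularization. Let
$\bar f_t(x)=f_t(w_{t+1})+g'_t\cdot(x-w_{t+1})$, an affine minorant of $f_t$. The
next rule takes the smallest non-decreasing weights that certify the regret
against the stored model of the losses. Choosing a scale through such a
constraint goes back at least to \citet{cfh09}.

\begin{theorem}\label{thm:self}
Let $\Psi$ be the indicator function of a compact convex set $\Fs\ni0$ in the
ball of radius $R$ about the origin, and let $c$ satisfy \eqref{eq:c}. Play
$x_t=w_t$ with $\Omega_t=\sigma_t\rho$, where $\sigma_0=0$ and
\[
\sigma_t=\max\left\{\sigma_{t-1},\ \max_{x\in\Fs}
 \frac{\sum_{i\le t}f_i(x_i)-\bar f_{1:t-1}(x)-f_t(x)}{\rho(x)}\right\}.
\]
Define the secant slopes and the temporal variability by
\[
\ell_t=\frac{\max\{0,f_t(x_t)-f_t(x_{t+1})\}}{\norm{x_t-x_{t+1}}},\qquad
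\TV_T=f_1(0)-\min_\Fs f_T+\sum_{t=2}^T\max_\Fs(f_t-f_{t-1}),
\]
with $0/0=0$. Then $\ell_t\le\norm{g_t}$, and for all $T$ and $u\in\Fs$,
\[
\Regret_T(u)\le\rho(u)\min\left\{\Big(\sum_{t=1}^T\ell_t^2\Big)^{1/2}
 +c\max_{t\le T}\ell_t,\ \ \frac{\TV_T}\eps\right\}.
\]
\end{theorem}

With the parameters of Corollary~\ref{cor:main}, the first branch has leading
constant $\gamma R$ and the second is at most
$e^{\gamma^2/2}\TV_T\approx2.35\,\TV_T$. The corresponding constants in
\citet{co23} are $\sqrt{5/2}\,R$ and $2$, with $G$ known and with $\norm{g_t}$ in
place of $\ell_t$. We therefore improve the first branch at a small cost in the
second.

\subsection{Notation and Technical Background}

For a differentiable convex $\psi$, let
$\Br_\psi(y,x)=\psi(y)-\psi(x)-\nabla\psi(x)\cdot(y-x)$. We write
$L_x(y)=\rho(y)-\Br_\rho(y,x)$ for the tangent to $\rho$ at $x$. The function $H$
is even, and
\begin{equation}\label{eq:H}
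H''(z)=zH'(z)-H(z)=e^{z^2/2},\qquad
H(z)=-1+\sum_{k\ge1}\frac{(z^2/2)^k}{k!\,(2k-1)}.
\end{equation}

\begin{lemma}\label{lem:basic}
The functions $\rho$ and $\chi$ are even, convex, twice continuously
differentiable on $\R$, and superlinear. Moreover:
\begin{enumerate}[(i)]
\item If $r=\eps H'(z)$, then $\rho'(r)=z$, $\rho(r)=\eps e^{z^2/2}$, and
$\rho(r)\rho''(r)=1$.
\item $\rho(r)\ge\sqrt{\eps^2+r^2}$, and
$\chi(r)\le2(\rho(r)-\eps)+|r|\ln(\rho(r)/\eps)$.
\item The functions $v\mapsto\rho(\sqrt v)$ and $v\mapsto\chi(\sqrt v)$ are
concave on $[0,\infty)$.
\item With $R=\eps H'(\gamma)$, we have
$\gamma|r|\le\rho(r)\le\frac\gamma2(R+r^2/R)$. The first inequality is an
equality exactly when $|r|=R$.
\item $5/4<\gamma<\sqrt2$ and $H'(\gamma)<2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $H'$ is an increasing bijection of $\R$ and $H''>0$, conjugacy and
\eqref{eq:H} give (i) and the stated properties of $\rho$. Those of $\chi$ follow
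from its definition, as $\chi''\ge2\rho''$.

For (ii), $(\rho^2)''=2+2(\rho')^2\ge2$ gives the first bound. Let
$\mu(z)=1+\max\{1,|z|\}$. By (i),
\begin{equation}\label{eq:chi}
\chi'(r)=\int_0^{\rho'(r)}\mu(z)\,dz.
\end{equation}
On $[0,\infty)$ this is at most $2\rho'+(\rho')^2/2=2\rho'+\ln(\rho/\eps)$.
Integrating, and using that $\rho$ increases there, gives the second bound.

Both $e^{-z^2/2}$ and $\mu(z)e^{-z^2/2}$ decrease for $z\ge0$. Hence $\rho'$ and
$\chi'$ are concave on $[0,\infty)$. They vanish at $0$, so $\rho'(r)/r$ and
$\chi'(r)/r$ are non-increasing, which is (iii).

The lower bound in (iv) is the choice $z=\gamma$ in the definition of $\rho(|r|)$,
and this is the maximizer exactly when $|r|=R$. The upper bound is the tangent to
$\rho(\sqrt v)$ at $v=R^2$.

Finally, the series gives $H(\sqrt2)>0$. Since $(5/4)^2/2<0.8$, it also gives
$H(5/4)<-0.2+(e^{0.8}-1.8)/3<0$. As $e^{z^2/2}/z$ increases for $z\ge1$, we get
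$H'(\gamma)=e^{\gamma^2/2}/\gamma<e/\sqrt2<2$.
\end{proof}

\section{The Bounds Cannot Be Improved}\label{sec:lower}

In this section $G=1$. We fix a unit vector $e$ and use only the losses
$f_t(x)=-b_t\,e\cdot x$ with $b_t\in\{-1,1\}$. For a deterministic algorithm, let
$S_t=b_{1:t}$ and $W_t=\sum_{i\le t}b_i\,e\cdot x_i$. Its regret on the $f_t$
against the better of the two points $\pm re$ is $r|S_t|-W_t$. Define its
\emph{profile} by
\[
\beta(r)=\limsup_{T\to\infty}\ \max_{b_1,\dots,b_T}\frac{r|S_T|-W_T}{\sqrt T},
\qquad r\ge0.
\]
Independent uniform signs give $\E W_T=0$, so $\beta\ge0$. The results also apply
to the expected regret of a randomized algorithm, by replacing $x_t$ with its
mean.

\subsection{A Lower Bound for Arbitrary Algorithms}

\begin{theorem}\label{thm:lower}
If an algorithm has $\beta(r)<\infty$ for some $r>0$, then there is an $\eps>0$
such that $\beta(r)\ge\rho_\eps(r)$ for all $r\ge0$.
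\end{theorem}

By Lemma~\ref{lem:basic}(iv), every algorithm has $\beta(R)\ge\gamma R$. This
special case is the lower bound of \citet{hlpr20}, who proved it with hitting
times. Together with Theorem~\ref{thm:main}(A), Theorem~\ref{thm:lower} gives a
complete description.

\begin{corollary}
Let $\Psi=0$, $n\ge1$, and $C:[0,\infty)\to\R$. There is an algorithm with
$\Regret_T(u)\le C(\norm u)\sqrt T$ for all $T$, all $u\in\R^n$, and all
$1$-Lipschitz convex losses if and only if $C\ge\rho_\eps$ for some $\eps>0$.
\end{corollary}

No member of the family dominates another, since by Lemma~\ref{lem:basic}(iv)
each touches the line $\gamma r$ at a different point.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $r_1,r_2\ge0$ at which $\beta$ is finite, and let
$F(z)=\max_{i=1,2}(r_i|z|-\beta(r_i))$. For $k\in\{-t,-t+2,\dots,t\}$, let
$U_t(k)$ be the minimum of $W_t$ over sign sequences with $S_t=k$. Sums over $k$
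below range over this set. Extending a minimizing sequence by each of the two
signs gives
\begin{equation}\label{eq:super}
U_{t-1}(k)\ge\tfrac12\big(U_t(k+1)+U_t(k-1)\big).
\end{equation}
By the definition of $\beta$, uniformly in $k$,
\begin{equation}\label{eq:UF}
U_t(k)\ge\sqrt t\,\big(F(k/\sqrt t)-o(1)\big).
\end{equation}
In particular $U_t\ge-O(\sqrt t)$. Under uniform signs,
$\E U_t(S_t)\le\E W_t=0$, so $\E|U_t(S_t)|=O(\sqrt t)$. For fixed $K$, Stirling's
formula shows that each attainable $k$ with $|k|\le K\sqrt t$ has probability at
least a positive constant times $t^{-1/2}$. Therefore
\begin{equation}\label{eq:L1}
\sum_{|k|\le K\sqrt t}|U_t(k)|=O(t).
\end{equation}

We next build a test function. Let $q\ge0$ be smooth, even, and compactly
supported, with $\int qH=0$. Define
\[
v(z)=\int_z^\infty\big(zH(y)-yH(z)\big)q(y)\,dy,\qquad p(z)=e^{-z^2/2}v(z).
\]
The same integral over all of $\R$ vanishes, because $\int qH=\int yq(y)\,dy=0$.
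Hence $v$ has compact support, and the substitution $y\mapsto-y$ shows that $v$
is even. By \eqref{eq:H}, $H(z)/z$ increases on $(0,\infty)$, so the integrand is
non-negative for $y\ge z>0$. Thus $p\ge0$ everywhere. Differentiating and using
\eqref{eq:H} gives $v''-zv'+v=e^{z^2/2}q$, which is equivalent to
\[
p''+zp'+2p=q.
\]

Let $\pi_t(k)=t^{-1}p(k/\sqrt t)$ and $J_t=\sum_k\pi_t(k)U_t(k)$. The sequence
$J_t$ is bounded, by \eqref{eq:L1}. Taylor's theorem gives, uniformly in $k$,
\[
\tfrac12\big(\pi_{t-1}(k+1)+\pi_{t-1}(k-1)\big)-\pi_t(k)
=\big(\tfrac12\partial_k^2-\partial_t\big)\pi_t(k)+O(t^{-3})
=\frac{q(k/\sqrt t)}{2t^2}+O(t^{-3}),
\]
and all terms vanish for $|k|>K\sqrt t$, with $K$ fixed. For large $t$, the
support of $\pi_{t-1}$ lies within $[-(t-1),t-1]$. Multiply \eqref{eq:super} by
$\pi_{t-1}(k)\ge0$, sum over $k$, and apply \eqref{eq:L1} and then
\eqref{eq:UF}:
\[
J_{t-1}-J_t\ \ge\ \frac1{2t^2}\sum_kq(k/\sqrt t)\,U_t(k)-O(t^{-2})
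\ \ge\ \frac1{4t}\Big(\int qF-o(1)\Big).
\]
The last step uses a Riemann sum with spacing $2/\sqrt t$. Since $J_t$ is bounded
and $\sum1/t$ diverges, we conclude that $\int qF\le0$.

Now fix $0\le a<\gamma<b$, so that $H(a)<0<H(b)$. Let $q_a$ and $q_b$ be smooth
even probability densities supported near $\pm a$ and $\pm b$. Then
$q=(\int q_bH)q_a-(\int q_aH)q_b$ meets the requirements above. Shrinking the
supports gives $H(b)F(a)-H(a)F(b)\le0$, and hence
\[
\frac{r_2b-\beta(r_2)}{H(b)}\le\frac{F(b)}{H(b)}\le\frac{F(a)}{H(a)}
\le\frac{r_1a-\beta(r_1)}{H(a)}.
\]
Let $\eps$ be the supremum of the leftmost expression over all $b>\gamma$ and all
$r_2$ with $\beta(r_2)<\infty$. It is finite by the display, and positive because
we may take $r_2>0$ and $b$ large. For every $r$ with $\beta(r)<\infty$, we now
have $rz-\beta(r)\le\eps H(z)$ for $z>\gamma$ by the definition of $\eps$, for
$0\le z<\gamma$ by the display, and for $z=\gamma$ by continuity. Maximizing over
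$z\ge0$ gives $\beta(r)\ge\rho_\eps(r)$.
\end{proof}

\subsection{A Lower Bound for Quadratic Regularization}

A sharper analysis of the classical algorithms could not reach $\gamma$. We
record the argument, which uses the familiar construction of oscillating
gradients followed by constant ones. Let $\Pi$ be the projection onto $[-1,1]$.

\begin{theorem}
Let $n=1$, $e=1$, and $x_1=0$, and fix any sequence
$0<\sigma_1\le\sigma_2\le\cdots$. Dual averaging, $x_{t+1}=\Pi(S_t/\sigma_t)$,
and gradient descent, $x_{t+1}=\Pi(x_t+b_t/\sigma_t)$, both have
$\beta(1)\ge\sqrt2$.
\end{theorem}

\begin{proof}
Let $T$ be even. On each odd round $t<T$, choose $b_t$ with $b_tx_t\le0$, and let
$b_{t+1}=-b_t$. The pair of rounds costs either algorithm
$b_t(x_{t+1}-x_t)\ge\min\{1,1/\sigma_t\}$ and costs every comparator nothing. Let
$a_T$ be the sum of these minima. Next choose a sign $b$ with $bx_{T+1}\le0$ and
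repeat it $k$ times. Since $bx_{T+1+i}\le i/\sigma_T$, the regret against $b$ at
time $T+k$ is at least $a_T+k-k^2/(2\sigma_T)$.

Let $\eta=\liminf\sqrt T/\sigma_T$, over even $T$. Then
$\liminf a_T/\sqrt T\ge\eta$. If $\eta=\infty$, take $k=0$. Otherwise take
$k=\lceil\sqrt{2T}\rceil$ along a subsequence on which
$\sqrt T/\sigma_T\to\eta$, to get $\beta(1)\ge\eta+\sqrt2-\eta$.
\end{proof}

\section{Regret Analysis}\label{sec:analysis}

We now prove Theorems~\ref{thm:main} and~\ref{thm:self} and
Corollary~\ref{cor:main}. Define $h_0=\Omega_0$ and
$h_t=\bar f_{1:t}+\alpha_{1:t}\Psi+\Omega_t$. By the choice of $g'_t$, the point
$w_{t+1}$ minimizes $h_t$. Call the minimum $m_t$. In all our algorithms,
$\Omega_0$ is minimized at $w_1=0$ and $m_0=0$. Let
\[
A_t(y)=\Omega_t(y)-\Omega_{t-1}(w_t)-\nabla\Omega_{t-1}(w_t)\cdot(y-w_t).
\]
The following accounting is a variant of the Strong FTRL Lemma; see
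\citet{mcmahan10,jgs17,co23}. We retain the increase in the regularizer, and we
allow the played point to differ from the leader.

\begin{lemma}\label{lem:ftrl}
For every $t\ge1$,
\begin{equation}\label{eq:step}
m_t-m_{t-1}\ge f_t(w_{t+1})+\alpha_t\Psi(w_{t+1})+A_t(w_{t+1}).
\end{equation}
If each $x_t$ lies on the segment from $0$ to $w_t$, then for all $u\in\Fs$,
\[
\Regret_T(u)\le\Omega_T(u)-\delta_{1:T}
 +\sum_{t=1}^T\Big(g_t\cdot(x_t-w_{t+1})-A_t(w_{t+1})\Big).
\]
\end{lemma}

\begin{proof}
Since $w_t$ minimizes $h_{t-1}$, the vector $-\nabla\Omega_{t-1}(w_t)$ is a
subgradient of the convex function $h_{t-1}-\Omega_{t-1}$ at $w_t$. Thus
\[
h_{t-1}(y)-\Omega_{t-1}(y)+\Omega_t(y)\ge m_{t-1}+A_t(y).
\]
Take $y=w_{t+1}$ and add $f_t(y)+\alpha_t\Psi(y)$ to both sides. As
$\bar f_t(w_{t+1})=f_t(w_{t+1})$, the left side becomes $m_t$, which proves
\eqref{eq:step}.

Convexity, $\Psi\ge0$, and $\Psi(0)=0$ give $\Psi(x_t)\le\Psi(w_t)$. Since
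$w_1=0$ and the weights are non-increasing,
$\sum_{t\le T}\alpha_t\Psi(x_t)\le\sum_{t\le T}\alpha_t\Psi(w_{t+1})$. Also,
\[
m_T\le h_T(u)\le f_{1:T}(u)+\alpha_{1:T}\Psi(u)+\Omega_T(u).
\]
Sum \eqref{eq:step}, use these two inequalities, and substitute
$f_t(w_{t+1})=f_t(x_t)-g_t\cdot(x_t-w_{t+1})+\delta_t$.
\end{proof}

The function $A_t$ does not involve $\Psi$ or the $f_t$ directly, so what remains
is a statement about the regularizer. It is supplied by
Lemmas~\ref{lem:dim}--\ref{lem:bounded}, which are stated and proved below.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show for each tuning that $x_t$ lies on the segment from $0$ to $w_t$, and
that
\begin{equation}\label{eq:goal}
A_t(y)\ge\norm{g_t}\,\norm{y-x_t}\qquad\text{for all }y\in\R^n.
\end{equation}
Lemma~\ref{lem:ftrl} and the Cauchy--Schwarz inequality then give
$\Regret_T(u)\le\Omega_T(u)-\delta_{1:T}$. This is the theorem, once $\chi$ is
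bounded by Lemma~\ref{lem:basic}(ii).

In tunings (A) and (B), the vectors $x_t$, $w_t$, and $\nabla\Omega_{t-1}(w_t)$
are multiples of one unit vector. By Lemma~\ref{lem:basic}(iii) and
Lemma~\ref{lem:dim}, it suffices to prove \eqref{eq:goal} on the line spanned by
that vector, which we orient so that $w_t\ge0$. For tuning (A),
$A_t(y)=s_t\rho(y)-s_{t-1}L_{w_t}(y)$, and Lemma~\ref{lem:exact} gives both
claims. For tuning (B),
\[
A_t(y)=\sqrt{V_t}\,\rho(y)-\sqrt{V_{t-1}}\,L_{x_t}(y)+G\,\Br_\chi(y,x_t).
\]
Since $G\ge\norm{g_t}$ and $\Br_\chi\ge0$, Lemma~\ref{lem:adaptive} with
$\psi=\chi$ gives \eqref{eq:goal}.

For tuning (C), apply Lemma~\ref{lem:bounded} with $x=x_t$, $s=\sqrt{V_{t-1}}$,
$g=\norm{g_t}$, $M=M_t$, and $\sigma=\sqrt{V_{t-1}}+cM_{t-1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
With $\eps=R/H'(\gamma)$, Lemma~\ref{lem:basic} gives $\rho'(R)=\gamma>1$ and
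$\rho(u)\le\rho(R)=\gamma R$. It also gives $(1+\gamma)^2>5>1+R^2/\eps^2$, so
$c=\gamma$ satisfies \eqref{eq:c}. The first two bounds follow from
Theorem~\ref{thm:main}.

The per-coordinate algorithm plays $x_t=w_t$ with
\[
\Omega_t(x)=\sum_{i=1}^n\Big(\sqrt{\textstyle\sum_{j\le t}g_{j,i}^2}
 +\gamma\max_{j\le t}|g_{j,i}|\Big)\rho_{\eps_i}(x_i),
\qquad\eps_i=R_i/H'(\gamma).
\]
Applying Lemma~\ref{lem:bounded} in each coordinate gives
$A_t(y)\ge\sum_i|g_{t,i}||y_i-x_{t,i}|\ge g_t\cdot(x_t-y)$. Then
Lemma~\ref{lem:ftrl} gives the third bound.

For the converse, choose $e$ with $\pm Re\in\Fs$, rescale to $G=1$, and use
$\beta(R)\ge\gamma R$ from Section~\ref{sec:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:self}]
Convexity gives $\ell_t\le\norm{g_t}$. Let $\Lambda_t=\sum_{i\le t}f_i(x_i)$.
Since $m_t=\min_\Fs(\bar f_{1:t-1}+f_t+\sigma_t\rho)$, the definition of
$\sigma_t$ gives $m_t\ge\Lambda_t$, with equality whenever
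$\sigma_t>\sigma_{t-1}$. In particular
$\Lambda_T\le f_{1:T}(u)+\sigma_T\rho(u)$, and it remains to bound $\sigma_T$.

Let $\bar\sigma_t=(\sum_{i\le t}\ell_i^2)^{1/2}+c\max_{i\le t}\ell_i$, with
$\bar\sigma_0=0$. We prove $\sigma_t\le\bar\sigma_t$ by induction. The step is
immediate if $\sigma_t=\sigma_{t-1}$. Otherwise $m_t-m_{t-1}\le f_t(x_t)$. With
$y=x_{t+1}$, Equation~\eqref{eq:step} then gives the first inequality in
\[
\sigma_t\rho(y)-\sigma_{t-1}L_{x_t}(y)\le\ell_t\norm{y-x_t}
\le\bar\sigma_t\rho(y)-\sigma_{t-1}L_{x_t}(y).
\]
The second is Lemma~\ref{lem:bounded} with $g=\ell_t$,
$s=(\sum_{i<t}\ell_i^2)^{1/2}$, $M=\max_{i\le t}\ell_i$, and
$\sigma=\sigma_{t-1}$, which is allowed by the induction hypothesis. Since
$\rho>0$, we get $\sigma_t\le\bar\sigma_t$.

For the other branch, note that $\TV_1\ge0$, and that $\TV_t$ is non-decreasing
because $\min f_t-\min f_{t-1}\le\max(f_t-f_{t-1})$. If $\sigma_T=0$ we are done.
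Otherwise let $\tau\le T$ be the last round on which $\sigma_t$ increased, so
that $m_\tau=\Lambda_\tau$. As $L_{x_t}\le\rho$ and $\rho\ge\eps$, we have
$A_t\ge(\sigma_t-\sigma_{t-1})\eps$. Summing \eqref{eq:step} up to $\tau$ gives
\[
\eps\sigma_T=\eps\sigma_\tau\le\sum_{t=1}^\tau\big(f_t(x_t)-f_t(x_{t+1})\big)
\le\TV_\tau\le\TV_T.\qedhere
\]
\end{proof}

We turn to the four lemmas about the regularizer. The first says that the worst
case is one-dimensional. Arguments of this kind, stated for potentials, appear in
\citet{mo14} and \citet{op16}.

\begin{lemma}\label{lem:dim}
Let $\omega:\R\to\R$ be even, with $v\mapsto\omega(\sqrt v)$ concave on
$[0,\infty)$. Let $a,b,x,g\in\R$, and suppose $\omega(y)-a-by\ge g|y-x|$ for all
$y\in\R$. Then for every unit vector $e$ and every $y\in\R^n$,
\[
\omega(\norm y)-a-b\,e\cdot y\ge g\norm{y-xe}.
\]
\end{lemma}

\begin{proof}
Let $h=\norm{y-xe}$ and $\tau=e\cdot y-x\in[-h,h]$. The left side equals
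$\omega(\sqrt{x^2+2x\tau+h^2})-a-b(x+\tau)$. For fixed $h$ this is concave in
$\tau$, and at $\tau=\pm h$ it is at least $gh$, by the hypothesis at $x\pm h$.
\end{proof}

The second lemma handles tuning (A). The discrete derivative and the discrete
heat inequality \eqref{eq:heat} come from \citet{hlpr20} and \citet{zcp22}. We add
the bound $x\le w$, which is what permits an arbitrary $\Psi$.

\begin{lemma}\label{lem:exact}
Let $G>0$ and $s,w\ge0$, with $w=0$ if $s=0$. Let $\bs=\sqrt{s^2+G^2}$ and
$\theta=s\rho'(w)$. Write $\Phi(a,\sigma)=\eps\sigma H(a/\sigma)$ and
\[
x=\frac{\Phi(\theta+G,\bs)-\Phi(\theta-G,\bs)}{2G}.
\]
Then $0\le x\le w$, and $\bs\rho(y)-sL_w(y)\ge G|y-x|$ for all $y\in\R$.
\end{lemma}

\begin{proof}
If $s=0$, then $x=0$ and the claim follows from $\rho(y)\ge|y|$. Let $s>0$. For
$\sigma>0$,
\[
\Phi(a,\sigma)=\frac\eps{\sqrt{2\pi}}\int_\R
 \frac{\cosh(\eta a)e^{-\eta^2\sigma^2/2}-1}{\eta^2}\,d\eta.
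\]
Indeed, both sides are even in $a$, have second derivative
$\eps\sigma^{-1}e^{a^2/(2\sigma^2)}$ in $a$, and equal $-\eps\sigma$ at $a=0$
(integrate by parts). The addition formula for $\cosh$ and the bound
$\cosh(\eta G)\le e^{\eta^2G^2/2}$ give
\begin{equation}\label{eq:heat}
\tfrac12\big(\Phi(\theta+G,\bs)+\Phi(\theta-G,\bs)\big)\le\Phi(\theta,s).
\end{equation}
Since $w=\eps H'(\theta/s)$, the representation also gives
\[
x=\frac\eps{\sqrt{2\pi}}\int_\R\frac{\sinh(\eta\theta)}\eta\,
 \frac{\sinh(\eta G)}{\eta G}\,e^{-\eta^2\bs^2/2}\,d\eta,\qquad
w=\frac\eps{\sqrt{2\pi}}\int_\R\frac{\sinh(\eta\theta)}\eta\,
 e^{-\eta^2s^2/2}\,d\eta.
\]
As $\theta\ge0$ and $0<\sinh(v)/v\le e^{v^2/2}$, we get $0\le x\le w$.

By conjugacy, $sL_w(y)=\theta y-\Phi(\theta,s)$ and
$\bs\rho(y)\ge(\theta\pm G)y-\Phi(\theta\pm G,\bs)$. By \eqref{eq:heat} and the
definition of $x$, we have $\Phi(\theta\pm G,\bs)\le\Phi(\theta,s)\pm Gx$.
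Together these give $\bs\rho(y)-sL_w(y)\ge\pm G(y-x)$ for both signs.
\end{proof}

The third lemma is the main step for the adaptive bounds. The weight on $\rho$
grows exactly as $\sqrt{V_t}$. All of the discretization error is charged to the
Bregman divergence of one fixed function, which costs only an additive term in
the regret.

\begin{lemma}\label{lem:adaptive}
Let $s,g\ge0$, $\bs=\sqrt{s^2+g^2}$, and $x\in\R$. Suppose either $\psi=\chi$, or
$\psi=c\rho$ with $c\ge\max\{1,|\rho'(x)|\}$. Then for all $y\in\R$,
\[
\bs\rho(y)-sL_x(y)+g\,\Br_\psi(y,x)\ge g|y-x|.
\]
\end{lemma}

\begin{proof}
The case $g=0$ is the convexity of $\rho$, so let $g>0$. The statement is
invariant under $(x,y)\mapsto(-x,-y)$, so assume $y\le x$. Define
\[
\Delta=\bs-s,\qquad d=1-\frac s{g+\bs}=\frac{g+\Delta}{g+\bs}\in(0,1].
\]
Using $s^2=(\bs-g)(\bs+g)$ and $(g+\Delta)^2=2\Delta(g+\bs)$, we find
\begin{equation}\label{eq:ids}
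g-sd=\Delta,\qquad gd-\tfrac12sd^2=\Delta,\qquad g-\bs d=gd-\Delta\ge0.
\end{equation}
Let $P(v)=gv-\frac12sv^2$ for $0\le v\le d$, and $P(v)=\Delta$ for $v\ge d$. By
\eqref{eq:ids}, $P$ is continuous and non-decreasing, and
$0\le P(v)\le\min\{gv,\Delta\}$.

Write $z=\rho'(x)$. For $\xi<x$, let
\[
\zeta=\rho'(\xi),\qquad v=z-\zeta>0,\qquad
\lambda=\max\big\{1,\ \zeta+\min\{v,1\}\big\}.
\]
For both choices of $\psi$,
\begin{equation}\label{eq:psi}
\psi'(x)-\psi'(\xi)\ge\lambda v.
\end{equation}
For $\psi=c\rho$, this holds because $\lambda\le\max\{1,z\}\le c$. For
$\psi=\chi$, it follows from \eqref{eq:chi}, because
$\mu\ge\max\{1,1+\zeta\}\ge\lambda$ on $[\zeta,z]$.

We claim that whenever $v\ne d$,
\begin{equation}\label{eq:pointwise}
g-sv-g\lambda v\le P'(v)-\zeta P(v).
\end{equation}
If $v<d$, this says $\zeta P(v)\le\lambda gv$, which holds because
$\max\{\zeta,0\}\le\lambda$ and $0\le P(v)\le gv$. If $v>d$, then
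$\zeta\le\lambda-d$, since $d\le1$. Using \eqref{eq:ids} and $\lambda\ge1$,
\[
g-sv+\zeta\Delta\le g-sd+(\lambda-d)\Delta=(gd-\Delta)+\lambda\Delta
\le\lambda gd\le\lambda gv,
\]
which is \eqref{eq:pointwise} in this case.

Because $\rho\rho''=1$, the right side of \eqref{eq:pointwise} is an exact
derivative:
\[
P'(v)-\zeta P(v)=-\frac{\partial}{\partial\xi}
 \Big[P\big(z-\rho'(\xi)\big)\rho(\xi)\Big].
\]
Integrate \eqref{eq:pointwise} over $\xi\in[y,x]$. We have
$\int_y^xv\,d\xi=\Br_\rho(y,x)$, and \eqref{eq:psi} gives
$\int_y^x\lambda v\,d\xi\le\Br_\psi(y,x)$. Since $P(0)=0$, we obtain
\[
g(x-y)-s\,\Br_\rho(y,x)-g\,\Br_\psi(y,x)\le P\big(z-\rho'(y)\big)\rho(y)
\le\Delta\rho(y).
\]
Finally, $\Delta\rho(y)+s\,\Br_\rho(y,x)=\bs\rho(y)-sL_x(y)$.
\end{proof}

The last lemma allows the previous weight to be smaller than expected, as happens
when a gradient is larger than all earlier ones.

\begin{lemma}\label{lem:bounded}
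Let $c$ satisfy \eqref{eq:c}, and let $s\ge0$, $0\le g\le M$, and
$\bs=\sqrt{s^2+g^2}$. For all $\sigma\in[0,s+cM]$ and all $x,y\in\R^n$ with
$\norm x\le R$,
\[
(\bs+cM)\rho(y)-\sigma L_x(y)\ge g\norm{y-x}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(iii) and Lemma~\ref{lem:dim}, we may take $n=1$. The
left side is affine in $\sigma$, so it suffices to check the two endpoints. At
$\sigma=s+cM$ it equals $\bs\rho(y)-sL_x(y)+M\,\Br_{c\rho}(y,x)$. Since $M\ge g$
and $|\rho'(x)|\le\rho'(R)\le c$, Lemma~\ref{lem:adaptive} applies. At
$\sigma=0$, Lemma~\ref{lem:basic}(ii), Equation~\eqref{eq:c}, and the
Cauchy--Schwarz inequality give
\[
(\bs+cM)\rho(y)\ge g(1+c)\sqrt{\eps^2+y^2}
\ge g\sqrt{R^2/\eps^2+1}\,\sqrt{\eps^2+y^2}\ge g(R+|y|)\ge g|y-x|.\qedhere
\]
\end{proof}

\section{Conclusions and Open Questions}

For Lipschitz convex losses in Euclidean space, the optimal anytime bounds of the
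form $G\sqrt T\,C(\norm u)$ are exactly those in which $C$ is an even positive
solution of $\rho\rho''=1$. FTRL attains each of them by using that solution as
its regularizer and shrinking the leader slightly. Implicit updates, composite
terms, and high dimension cost nothing, and adapting to the observed gradients
costs only an additive term that does not grow with $T$ when the gradients are
bounded.

Several questions remain. We have not determined the best additive term in the
adaptive bounds, or whether one algorithm can have regret at most
$\gamma R\sqrt{G^2+V_{T-1}}$, which would combine the guarantees of tunings (A)
and (C) when $G$ is known. Our regularizers are radial or coordinate-wise, and we
do not know the optimal constants for full-matrix adaptivity. Finally, the lower
bound in Corollary~\ref{cor:main} uses a pair of opposite points of maximal norm.
For sets without such a pair, for example a centered simplex, the exact anytime
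constant is not settled by our results.

\end{document}
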